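# Stopping the Conjugate Gradient Method without the Noise Level: Oracle Inequalities under Spectral Noise Conditions and an Application in Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In image restoration, the conjugate gradient (CG) method must be stopped before it amplifies the noise, whose level is often unknown. For linear least-squares problems with exact line search, we show that the Taylor vector of Alhawarat et al. defines a clock in which CG moves at most $e$ times as fast as gradient flow. This leads to a rule that selects one of the computed iterates from step lengths and function values alone. Suppose that the noise satisfies the Kindermann–Neubauer condition with a known constant $K$. Then, for every solution, the error is at most $66K$ times the best bias-plus-noise bound within the computed range. For sufficiently long runs this gives the optimal rate under every Hölder source condition. If $K$ is unknown, the rates lose an arbitrarily slowly growing factor. Among noise classes closed under spectral truncation, the condition is necessary for any method to satisfy such an oracle inequality. We also prove an analogue for a nonlinear CG method with inexact line search. It assumes a smooth, strongly convex data misfit and rough noise, and its rates are limited to low smoothness. Both results are applied to deblurring under white noise with polynomially decaying singular values.

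**2020 Mathematics Subject Classifications:** 65J20, 65K05, 90C30

**Key Words and Phrases:** Conjugate gradient method, Heuristic stopping rule, Oracle inequality, Image restoration

## 1. Introduction

The CG method minimizes a smooth function $f$ on a real Hilbert space $\mathcal X$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1}$$

We write $g_k=\nabla f(x_k)$, $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$. Two classical parameters are those of Hestenes–Stiefel [10] and Fletcher–Reeves [6]:

$$\beta_k^{HS}=\frac{\langle g_k,g_k-g_{k-1}\rangle}{\langle d_{k-1},g_k-g_{k-1}\rangle},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

Alhawarat et al. [1] used a Taylor expansion to introduce the vector

$$\varepsilon_{k+1}=\frac{f_{k+1}-f_k}{\|s_k\|^2}\,s_k, \tag{2}$$

which motivates the third term of their search directions. Their image restoration runs end when

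$$\|x_{k+1}-x_k\|/\|x_k\|<\mathrm{tol}, \tag{3}$$

and they discuss how the restoration error depends on the tolerance. Test (3) does not use the noise level. This raises the question of whether the history of a CG run can, by itself, identify a nearly optimal restoration. We show that it can, by using (2) in the stopping rule.

Let $A:\mathcal X\to\mathcal Y$ be a bounded injective linear operator between Hilbert spaces, and let $H=A^*A$. Least squares with data $y=Ax^\dagger+\eta$ amounts to minimizing

$$f(x)=\tfrac12\langle Hx,x\rangle-\langle b,x\rangle,\qquad b=Hx^\dagger+\xi, \tag{4}$$

where $\xi=A^*\eta$. We allow any $\xi\in\mathcal X$, so $f$ need not be bounded below. Let $P_t$ be the spectral projection of $H$ onto $[0,1/t]$. Define the bias, the propagated noise and the oracle error by

$$B(t)=\|e^{-tH/2}x^\dagger\|,\qquad V(t)=\|\min(t,H^{-1})\xi\|,\qquad \mathcal O(x^\dagger,\xi)=\inf_{t>0}\,[B(t)+V(t)]. \tag{5}$$

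Here $B$ is nonincreasing, $V$ is nondecreasing, and

$$V(t)^2=t^2\|P_t\xi\|^2+\|H^{-1}(I-P_t)\xi\|^2 .$$

For $\alpha=2/t$ we have $B(t)\le\|\alpha(H+\alpha I)^{-1}x^\dagger\|$ and $V(t)\le3\|(H+\alpha I)^{-1}\xi\|$. Thus $\mathcal O$ is at most three times the bias plus propagated noise of optimally tuned Tikhonov regularization.

Nemirovskii [16] proved that CG attains the optimal rate $\delta^{2\mu/(2\mu+1)}$ for $x^\dagger$ in the range of $H^\mu$, when a bound $\|\eta\|\le\delta$ is known. Bakushinskii [2] showed that, for an ill-posed problem, no rule independent of $\delta$ converges for all noise. The noise must therefore be restricted.

Kindermann and Neubauer [15] analysed the quasi-optimality rule for Tikhonov regularization under a Muckenhoupt-type condition. In our notation, with $K\ge1$, it defines the class

$$N(K)=\{\xi:\ V(t)\le Kt\|P_t\xi\|\ \text{ for all }t>0\}. \tag{6}$$

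This condition restricts the spectral shape of the noise and leaves its size free. Under (6), their rate is $\delta^{2\mu^2/(2\mu+1)}$ for $\mu\le1$. For $\mu<1$, the optimal rate is obtained under an additional self-similarity condition on $x^\dagger$. Kindermann [14] extended this theory to other linear methods.

Bauer and Reiß [4] and Jahn [13] studied noise-level-free rules for spectral cut-off in stochastic models. Bauer's hardened balancing principle [3] uses the shape of the noise but not its level. These works also concern linear methods, whereas a CG iterate depends nonlinearly on the data.

For CG itself, the rule of Hanke and Raus [8, 9] has an a posteriori bound that is optimal when the selected residual is comparable to $\delta$. Hucker and Reiß [11] analysed early stopping under white noise of known level. Hucker, Reiß and Stark [12] compared the prediction risks of CG and gradient flow.

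Our main result is Theorem 3.2. For (4) with exact line search, the rule selects an index $\hat k\le n$, and

$$\limsup_{n\to\infty}\|x_{\hat k}-x^\dagger\|\le66K\,\mathcal O(x^\dagger,\xi)\qquad\text{for all }x^\dagger\in\mathcal X,\ \xi\in N(K). \tag{7}$$

The rule is given only $K$ and $n$. To our knowledge, no such inequality was known under (6) without a condition on $x^\dagger$, even for linear methods. Theorem 5.1 shows that (6) is necessary among classes closed under the projections $P_t$. Theorem 4.1 treats nonquadratic objectives under a different noise condition and with a weaker bias term.

## 2. Proposed stopping rule related to the Taylor vector

Consider (4) with $x_0=0$ and exact line search. Then $\beta_k^{HS}=\beta_k^{FR}$, and direction (12) of [1] reduces to (1). Taylor's formula gives $f_k-f_{k+1}=\frac12\langle Hs_k,s_k\rangle$. Define

$$\tau_k=\frac{\|s_k\|^2}{2(f_k-f_{k+1})}\ge\frac1{\|H\|},\qquad t_k=\sum_{j<k}\tau_j,\qquad v_k=\frac{s_k}{\tau_k}=-2\varepsilon_{k+1}. \tag{8}$$

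If $g_m=0$, the iteration ends, and we put $v_m=0$ and $t_{m+1}=\infty$. For $t_k\le t<t_{k+1}$, set

$$x(t)=x_k+(t-t_k)v_k,\qquad v(t)=v_k,\qquad \psi(t)=t\|v(t)\|,\qquad \psi_k=\psi(t_k). \tag{9}$$

Thus $-2\varepsilon_{k+1}$ is the velocity of the CG path in the clock $t$. We will see that $t_k$ is the absolute slope at zero of the residual polynomial, which is central in [8, 16]. Interpolated CG iterates are also used in [11, 12].

The selection step below has the form introduced by Goldenshluger and Lepski [7]. Their method uses a known bound for the noise term. We replace that bound by a multiple of the observed quantity $\psi_k$.

**Algorithm 1**

**Step 1.** Choose an integer $n$ and a nondecreasing weight $\kappa:[0,\infty)\to[1,\infty)$, which may be constant.

**Step 2.** Perform $n+1$ CG steps from $x_0=0$. If $g_m=0$ for some $m\le n$, replace $n$ by $m$.

**Step 3.** Compute $\rho_k=6\kappa(t_k)\psi_k$ for $0\le k\le n$.

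**Step 4.** Return $x_{\hat k}$, where $\hat k$ is the first minimizer of

$$J_k=\rho_k+M_k,\qquad M_k=\max_{k\le j\le n}\big(\|x_j-x_k\|-\rho_j\big)_+ . \tag{10}$$

Lemma 3.1 gives $\langle s_i,s_j\rangle=\tau_i\tau_j\|v_j\|^2$ for $i\le j$. Hence $\hat k$ is determined by the scalars $\|s_k\|$ and $f_k$. The iterates need not be stored, since a second run recovers $x_{\hat k}$. The same identity gives

$$\psi_k=\langle x_k,s_k\rangle/\|s_k\|\qquad(s_k\neq0),$$

so $\psi_k$ is the component of the current iterate along the next step.

## 3. Convergence Properties for Algorithm 1

**Assumption 1**

I. The objective is (4), with $A$ bounded and injective and $x^\dagger,\xi\in\mathcal X$.

II. The iterates are given by (1) with $\beta_k=\beta_k^{FR}$, $x_0=0$ and exact line search.

We use the standard facts [10] that the gradients are mutually orthogonal and that $-g_j=r_j(H)b$, where $r_j$ is a polynomial of degree $j$ with $r_j(0)=1$.

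**Lemma 3.1** Let Assumption 1 hold. There are convex weights $w_{kj}$, $0\le j\le k$, such that $v_k=-\sum_jw_{kj}g_j$. Put $\bar x_k=\sum_jw_{kj}x_j$ and $m_k=\sum_jw_{kj}r_j$. For $t\in[t_k,t_{k+1})$, the following hold.

(a) $-\langle g_j,v_k\rangle=\langle v_j,v_k\rangle=\|v_k\|^2$ for $j\le k$.

(b) $\|x(t)-\bar x_k\|\le\psi(t)$.

(c) $x(t)=q_t(H)b$ for a polynomial $q_t$ with $q_t(0)=t$. If $\lambda\ge0$ and $t\lambda\le1$, then
$$0\le q_t(\lambda)\le t,\qquad 1-t\lambda\le m_k(\lambda)\le1 .$$

**Proof.** If $g_k=0$, take $w_{kk}=1$, and (a) is trivial. Otherwise put

$$W_k=\sum_{j\le k}\|g_j\|^{-2},\qquad w_{kj}=\|g_j\|^{-2}/W_k,\qquad u_k=-\sum_jw_{kj}g_j .$$

Orthogonality gives $-\langle g_j,u_k\rangle=\|u_k\|^2=1/W_k$. Unrolling (1) shows that $s_k=cu_k$ for some $c>0$. Exact line search gives

$$f_k-f_{k+1}=-\tfrac12\langle g_k,s_k\rangle=\tfrac c2\|u_k\|^2 .$$

Hence $\tau_k=c$ and $v_k=u_k$, which proves (a).

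Let $\theta_k=\|v_{k+1}\|^2/\|v_k\|^2\le1$. Then $\bar x_{k+1}=\theta_k\bar x_k+(1-\theta_k)x_{k+1}$. The distance $\|x(t)-\bar x_k\|$ starts at zero and grows at rate at most $\|v_k\|$ during step $k$. At $t_{k+1}$ it is multiplied by $\theta_k$, while $\psi$ is multiplied by $\sqrt{\theta_k}\ge\theta_k$. This proves (b).

Define $q_0=0$ and $q_t=q_{t_k}+(t-t_k)m_k$ for $t_k\le t\le t_{k+1}$. Then $x(t)=q_t(H)b$, $q_t(0)=t$ and $r_j=1-\lambda q_{t_j}$. Fix $\lambda\ge0$ with $t\lambda\le1$, and suppose inductively that $0\le q_{t_j}(\lambda)\le t_j$ for $j\le k$. Each such $r_j(\lambda)$ lies in $[1-t\lambda,1]$, and therefore so does $m_k(\lambda)$. It follows that $0\le q_t(\lambda)\le t$. This proves (c). ∎

Gradient flow for (4), started at zero, has velocity $e^{-tH}b$. The next theorem compares the speed of CG with that of the flow.

**Theorem 3.1** Under Assumption 1, for every $t\ge0$,

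$$\|(I-tH)_+b\|\le\|v(t)\|\le e\,\|e^{-tH}b\| . \tag{11}$$

The constant $e$ cannot be reduced.

**Proof.** Let $t\in[t_k,t_{k+1})$. Since $v_k=m_k(H)b$, the lower bound follows from Lemma 3.1(c).

For the upper bound we may assume $g_k\ne0$. Let $\nu$ be the spectral measure of $H$ associated with $b$. The polynomial $r_{k+1}$ is $\nu$-orthogonal to all polynomials of lower degree. Its zeros $0<z_1<\dots<z_{k+1}$ are therefore the nodes of the Gauss rule for $\nu$. This rule has weights $\omega_i>0$ and is exact up to degree $2k+1$ [17]. By Lemma 3.1(c),

$$\sum_i1/z_i=-r_{k+1}'(0)=t_{k+1}.$$

Put $\pi(\lambda)=\prod_{i\ge2}(1-\lambda/z_i)$. It has degree $k$ and $\pi(0)=1$, so $\pi=\sum_{j\le k}c_jr_j$ with $\sum_jc_j=1$. Lemma 3.1(a) gives $\langle\pi(H)b,v_k\rangle=\|v_k\|^2$. Hence

$$\|v_k\|^2\le\int\pi^2\,d\nu=\omega_1\pi(z_1)^2 .$$

Moreover,

$$0<\pi(z_1)\le\exp\Big(-z_1\sum_{i\ge2}1/z_i\Big)=e^{1-t_{k+1}z_1}\le e^{1-tz_1}.$$

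The derivative of order $2k+2$ of $\lambda\mapsto e^{-2t\lambda}$ is nonnegative. Its Hermite interpolant with double nodes $z_i$ thus lies below it. Integrating the interpolant by the Gauss rule gives $\sum_i\omega_ie^{-2tz_i}\le\int e^{-2t\lambda}d\nu$. Therefore

$$\|v_k\|^2\le e^2\omega_1e^{-2tz_1}\le e^2\|e^{-tH}b\|^2 .$$

If $b$ is an eigenvector with eigenvalue $\lambda$, then $t_1=1/\lambda$ and $v_0=b$. Letting $t\uparrow t_1$ shows that $e$ is sharp. ∎

**Lemma 3.2** Under Assumption 1, for every $t>0$,

$$\|x(t)-x^\dagger\|\le2B(t)+V(t)+2\psi(t), \tag{12}$$

$$\psi(t)\le2B(t)+3V(t), \tag{13}$$

$$2t\|P_{2t}\xi\|\le4\psi(t)+2B(t). \tag{14}$$

**Proof.** Let $t\in[t_k,t_{k+1})$. On the range of $P_t$ we use $x(t)=q_t(H)b$. On its orthogonal complement we use $H(\bar x_k-x^\dagger)=\xi-v_k$. This gives

$$\begin{aligned}x(t)-x^\dagger={}&\big[P_tq_t(H)\xi+H^{-1}(I-P_t)\xi\big]-P_t\big(I-Hq_t(H)\big)x^\dagger\\&+(I-P_t)\big(x(t)-\bar x_k\big)-H^{-1}(I-P_t)v_k .\end{aligned}$$

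By Lemma 3.1, the four terms have norms at most $V(t)$, $\|P_tx^\dagger\|$, $\psi(t)$ and $\psi(t)$. Since $\|P_tx^\dagger\|\le\sqrt e\,B(t)\le2B(t)$, we obtain (12).

Inequality (13) follows from the upper bound in (11) and the scalar inequalities

$$e\,t\lambda e^{-t\lambda}\le2e^{-t\lambda/2},\qquad te^{-t\lambda}\le\min(t,1/\lambda).$$

The lower bound in (11) gives $\psi(t)\ge\frac t2\|P_{2t}b\|$. Thus

$$2t\|P_{2t}\xi\|\le2t\|P_{2t}b\|+2t\|P_{2t}Hx^\dagger\|\le4\psi(t)+\|P_{2t}x^\dagger\|,$$

which implies (14). ∎

The following lemma is the comparison argument of [7]. It holds for arbitrary vectors $x_j$ and numbers $\rho_j\ge0$.

**Lemma 3.3** If $\hat k$ minimizes (10), then for every $k\le n$,

$$\|x_{\hat k}-x^\dagger\|\le3\|x_k-x^\dagger\|+2\rho_k+2\max_{k<j\le n}\big(\|x_j-x^\dagger\|-\rho_j\big)_+ ,$$

where an empty maximum is zero.

**Proof.**

*Case 1: $\hat k\ge k$.* Then $\|x_{\hat k}-x_k\|\le M_k+\rho_{\hat k}\le J_k+J_{\hat k}\le2J_k$.

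*Case 2: $\hat k<k$.* Then $\|x_{\hat k}-x_k\|\le M_{\hat k}+\rho_k\le J_{\hat k}+J_k\le2J_k$.

In both cases the result follows from

$$M_k\le\|x_k-x^\dagger\|+\max_{k<j\le n}\big(\|x_j-x^\dagger\|-\rho_j\big)_+ . \qquad∎$$

To cover all noise vectors, we measure the violation of (6) over the computed range by

$$D_K=\sup_{0<s\le2t_n}\big(V(s)-Ks\|P_s\xi\|\big)_+ ,$$

with $D_K=0$ if $n=0$.

**Theorem 3.2** Let Assumption 1 hold. For every $0<t<t_{n+1}$, the output of Algorithm 1 satisfies

$$\|x_{\hat k}-x^\dagger\|\le66\,\kappa(t)\,[B(t)+V(t)]+2D_{\kappa(t)} . \tag{15}$$

In particular, if $\kappa\equiv K$ and $\xi\in N(K)$, then

$$\|x_{\hat k}-x^\dagger\|\le66K\inf_{0<t<t_{n+1}}[B(t)+V(t)],$$

and (7) holds.

**Proof.** Choose $k\le n$ with $t\in[t_k,t_{k+1})$. Write $K=\kappa(t)$, $B=B(t)$ and $V=V(t)$.

We have $\|x_k-x(t)\|\le\psi(t)$ and $\psi_k\le\psi(t)$. Hence (12) and (13) give

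$$\|x_k-x^\dagger\|\le8B+10V,\qquad \rho_k\le6K(2B+3V).$$

Now let $k<j\le n$, so that $t_j>t$. By the definition of $D_K$ and (14),

$$V(t_j)\le V(2t_j)\le4K\psi_j+2KB+D_K .$$

Insert this into (12) at time $t_j$. Since $1\le K\le\kappa(t_j)$,

$$\|x_j-x^\dagger\|\le(4K+2)\psi_j+(2K+2)B+D_K\le\rho_j+4KB+D_K .$$

Lemma 3.3 now yields

$$\|x_{\hat k}-x^\dagger\|\le(24+32K)B+(30+36K)V+2D_K,$$

which proves (15). If $\xi\in N(K)$, then $D_K=0$. Finally, (7) follows from $t_{n+1}\ge(n+1)/\|H\|$. ∎

**Corollary 3.1** Let Assumption 1 hold. Let $x^\dagger=H^\mu u$ with $\mu>0$ and $\|u\|\le\varrho$, and let $\xi=A^*\eta\in N(K)$ with $\|\eta\|\le\delta$. Put $t_*=(\varrho/\delta)^{2/(2\mu+1)}$. If $n\ge\|H\|t_*$ and $\kappa(t_*)\ge K$, then

$$\|x_{\hat k}-x^\dagger\|\le66(1+\mu^\mu)\,\kappa(t_*)\,\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}} .$$

**Proof.** The spectral theorem gives $B(t)\le(\mu/t)^\mu\varrho$ and $V(t)\le\sqrt t\,\delta$. Take $t=t_*$ in (15). ∎

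The constant weight $\kappa\equiv K$ therefore gives the optimal order for all $\mu>0$ at once. If $K$ is unknown, any unbounded weight, such as $\kappa(t)=\ln\ln(t+16)$, satisfies $\kappa(t_*)\ge K$ for small $\delta$. The rate then loses only the factor $\kappa(t_*)$. In either case, increasing $n$ does not worsen the bound.

## 4. Proposed CG method related to $\beta_k^{FR}$ for nonquadratic functions

Orthogonal polynomials are unavailable when the objective is not quadratic or the line search is inexact. We retain the representation of $v_k$ as an average of negative gradients, as in Wolfe's conjugate subgradient method [18]. The weights are chosen so that Lemma 3.1(b) remains true.

**Assumption 2**

I. $f(x)=\Phi(Ax)-\langle\xi,x\rangle$, with $A$ bounded and injective and $\xi\in\mathcal X$.

II. $\Phi$ is $a$-strongly convex with $0<a\le1$, its gradient is $1$-Lipschitz, and $\nabla\Phi(Ax^\dagger)=0$.

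The method evaluates only $f$ and $\nabla f$.

**Algorithm 2**

**Step 1.** Choose $n$ and $\kappa$ as in Algorithm 1. Set $x_0=0$, $t_0=0$ and $v_0=-g_0$.

**Step 2.** For $k=0,\dots,n$, carry out Steps 3 and 4. If $g_k=0$, instead set $n=k$ and $t_{k+1}=\infty$, and go to Step 5.

**Step 3.** Set $x_{k+1}=x_k+\tau_kv_k$ and $t_{k+1}=t_k+\tau_k$, where $\tau_k>0$ is any step satisfying

$$f_{k+1}\le f_k-\tfrac12\tau_k\|v_k\|^2,\qquad \langle g_{k+1},v_k\rangle\ge-\tfrac12\|v_k\|^2 . \tag{16}$$

**Step 4.** Set

$$v_{k+1}=\theta_kv_k-(1-\theta_k)g_{k+1},\qquad \theta_k=\frac{\|g_{k+1}\|^2}{\|g_{k+1}\|^2+\|v_k\|^2+2\langle g_{k+1},v_k\rangle_+}. \tag{17}$$

**Step 5.** Using (9), select $\hat k$ by Steps 3 and 4 of Algorithm 1.

Equality in the first condition of (16) means that $v_k=-2\varepsilon_{k+1}$. For the objective (4), that choice is the exact line search, and we recover Algorithm 1.

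**Lemma 4.1** Under Assumption 2, Algorithm 2 is well defined, and

$$\langle g_k,v_k\rangle\le-\tfrac34\|v_k\|^2,\qquad \theta_k\|v_k\|^2\le\|v_{k+1}\|^2\le\|v_k\|^2,\qquad \tau_k\ge\frac1{4\|H\|}. \tag{18}$$

**Proof.** The first inequality holds for $k=0$. Suppose that it holds at $k$ and that $v_k\ne0$. The function

$$\tau\mapsto f(x_k+\tau v_k)-f_k+\tfrac12\tau\|v_k\|^2$$

is strongly convex and has negative slope at zero. Every $\tau$ between its minimizer and its positive root satisfies (16). For any step satisfying (16),

$$\tfrac14\|v_k\|^2\le\langle g_{k+1}-g_k,v_k\rangle\le\tau_k\|H\|\|v_k\|^2 .$$

Put $c=\langle g_{k+1},v_k\rangle$ and $c_-=\max(-c,0)\le\frac12\|v_k\|^2$. By (17), $(1-\theta_k)\|g_{k+1}\|^2=\theta_k(\|v_k\|^2+2c_+)$. Expanding gives

$$\|v_{k+1}\|^2=\theta_k\|v_k\|^2+2\theta_k(1-\theta_k)c_-,\qquad -\langle g_{k+1},v_{k+1}\rangle=\theta_k(\|v_k\|^2+|c|).$$

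The remaining claims follow from $\theta_k(2-\theta_k)\le1$ and $\|v_k\|^2+2c_-\le\frac43(\|v_k\|^2+|c|)$. Also, $v_{k+1}=0$ exactly when $g_{k+1}=0$. ∎

In this section the propagated noise is measured by the nondecreasing function

$$U(t)=t\|(I+tH)^{-1/2}\xi\|.$$

We assume that, for some $K_0\ge1$ and $\gamma>0$,

$$U(s)\le K_0(s/t)^{1/2+\gamma}\,U(t)\qquad(0<s\le t). \tag{19}$$

This condition excludes nonzero noise of the form $A^*\eta$ with $\eta\in\mathcal Y$. Section 6 verifies it for white noise and polynomially decaying eigenvalues.

**Theorem 4.1** Let Assumption 2 and (19) hold. There are $\mu_0>0$ and $C$, depending only on $a$, and $K_1$, depending only on $a,K_0,\gamma$, with the following property. Whenever $0<t<t_{n+1}$ and $\kappa(t)\ge K_1$, the output of Algorithm 2 satisfies

$$\|x_{\hat k}-x^\dagger\|\le C\kappa(t)\Big[\|(I+tH)^{-\mu_0}x^\dagger\|+U(t)\Big].$$

**Proof.** The symbol $\lesssim$ hides constants depending only on $a$. Continue the iteration beyond $n$, so that $x(t)$ is defined for all $t\ge0$ by (18). After adding constants, we may write

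$$f(x)=F(x)-\langle\xi,x-x^\dagger\rangle,\qquad F=\Phi\circ A,\qquad F(x^\dagger)=0 .$$

Assumption 2 gives

$$\tfrac a2\|A(x-x^\dagger)\|^2\le F(x)\le\tfrac12\|A(x-x^\dagger)\|^2,\qquad \|\nabla\Phi(Ax)\|^2\le2F(x), \tag{20}$$

and strong convexity then gives

$$\langle\nabla f(x),x-x^\dagger\rangle\ge f(x)+aF(x). \tag{21}$$

Put $\|u\|_t^2=\|u\|^2+t\|Au\|^2$. We use the bounds

$$t|\langle\xi,u\rangle|\le U(t)\|u\|_t,\qquad \|(I+tH)^{-1/2}A^*\|\le t^{-1/2}.$$

*Part 1: invariants.* By (17), $v_k=-\sum_jw_{kj}g_j$ with convex weights. For $t\in[t_k,t_{k+1})$, let $\bar x,\bar f,\bar F$ and $p$ be the corresponding averages of $x_j$, $f_j$, $F(x_j)$ and $\nabla\Phi(Ax_j)$. Then $v=\xi-A^*p$. Writing $x=x(t)$, define

$$\phi=f_k-\tfrac12(t-t_k)\|v\|^2,\qquad G=\bar f-\phi,\qquad Q=\sum_jw_{kj}\langle g_j,x_j-x\rangle .$$

By convexity and (16), $\phi\ge f(x)$, and every jump of $\phi$ is downward. We claim that

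$$Q\le t\|v\|^2,\qquad Q\le2G,\qquad \|x-\bar x\|\le\psi . \tag{22}$$

These hold at $t=0$. Within a step they persist, because $Q'=2G'=\|v\|^2$ and $\|x'\|=\|v\|$. At $t_{k+1}$, both $Q$ and $x-\bar x$ are multiplied by $\theta_k$, and the new $G$ is at least $\theta_k$ times the old one. So (18) preserves (22).

*Part 2: an energy inequality.* Let $h=x-x^\dagger$ and $\bar h=\bar x-x^\dagger$. As for gradient flow, consider

$$E=\tfrac12\|h\|^2+t\phi .$$

By (21), $\langle v,h\rangle\le Q-\bar f-a\bar F$. Hence, between the nodes $t_k$,

$$tE'\le-S,\qquad S=t(a\bar F+\Gamma),\qquad \Gamma=G-Q+\tfrac12t\|v\|^2 . \tag{23}$$

The jumps of $E$ are downward. By (22), $\Gamma\ge0$ and $\frac12t\|v\|^2\le\Gamma+G$. Jensen's inequality and (20) give

$$t\|p\|^2\le2S/a,\qquad t\|A\bar h\|^2\le2S/a^2 . \tag{24}$$

Since $G\le\bar f-f(x)=\bar F-F(x)+\langle\xi,x-\bar x\rangle$, we obtain

$$\tfrac12\psi^2+\tfrac a2t\|Ah\|^2\le S/a+U\big(\psi+\sqrt t\|Ah\|+\sqrt t\|A\bar h\|\big).$$

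Young's inequality and (24) now yield

$$\psi^2+t\|Ah\|^2\lesssim S+U^2 . \tag{25}$$

*Part 3: upper bounds.* Put

$$z(t)=\int_0^tp(s)\,ds,\qquad Z=\|z\|^2/t,\qquad B_1(t)=\|(I+tH)^{-1}x^\dagger\| .$$

Since $x=t\xi-A^*z$,

$$h=(I+tH)^{-1}(t\xi-A^*z-x^\dagger)+tH(I+tH)^{-1}h .$$

Thus $\|h\|\le U+\sqrt Z+B_1+\sqrt t\|Ah\|$. The values $f_j$ decrease, so $t\phi\le t\bar f\le S/a+U\|\bar h\|_t$. Also $\|\bar h\|\le\|h\|+\psi$. Together with (24) and (25), these bounds show that $Y=E+aZ/8$ satisfies

$$Y\le C_0(S+Z+U^2+B_1^2)$$

for some $C_0=C_0(a)\ge1$. On the other hand, (24) gives

$$tZ'=2\langle z,p\rangle-Z\le-\tfrac12Z+4S/a,$$

so $tY'\le-S/2-aZ/16$. With $\mu_0=a/(32C_0)$ it follows that

$$tY'+2\mu_0Y\le U^2+B_1^2 .$$

Write $B_0(t)=\|(I+tH)^{-\mu_0}x^\dagger\|$ and $R=B_0+U$. The function $Y$ is bounded near zero and has only downward jumps. Therefore

$$E(t)\le Y(t)\le t^{-2\mu_0}\int_0^ts^{2\mu_0-1}\big(U(s)^2+B_1(s)^2\big)\,ds\lesssim R(t)^2 .$$

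Here we used the monotonicity of $U$ and the bound

$$\int_0^1u^{2\mu_0-1}(1+ut\lambda)^{-2}\,du\lesssim(1+t\lambda)^{-2\mu_0}.$$

Since $E\ge\frac a2\|h\|_t^2-U\|h\|_t$, we deduce $\|h\|_t\lesssim R$ and $|E|+t|\phi|\lesssim R^2$. Both $R(t/2)$ and $R(2t)$ are at most $2R(t)$. The speed is nonincreasing, so

$$\tfrac t4\|v(t)\|^2\le\phi(t/2)-\phi(t)\lesssim R(t)^2/t .$$

Consequently, for some $C_1=C_1(a)$,

$$\|x(t)-x^\dagger\|+\psi(t)\le C_1R(t)\qquad(t>0). \tag{26}$$

*Part 4: the observed speed bounds the noise.* By (23) and (24),

$$\frac a2\int_t^{2t}\|p(s)\|^2ds\le E(t)-E(2t)\lesssim R(t)^2 .$$

So some $s\in[t,2t]$ satisfies $\sqrt t\,\|p(s)\|\le C_2R(t)$, where $C_2=C_2(a)\ge1$. We have $\xi=v(s)+A^*p(s)$ and $\|v(s)\|\le\|v(t)\|$. Hence, for $M\ge1$,

$$U(Mt)\le M\psi(t)+C_2\sqrt M\,R(t).$$

Take $M=(2C_2K_0)^{1/\gamma}$. Then (19) gives $U(Mt)\ge2C_2\sqrt M\,U(t)$, and therefore

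$$U(t)\le\sqrt M\,\psi(t)+B_0(t)\qquad(t>0). \tag{27}$$

*Part 5: selection.* Set $K_1=C_1\sqrt M$. Let $t\in[t_k,t_{k+1})$ with $k\le n$ and $\kappa(t)\ge K_1$. For $k<j\le n$, (26) and (27) at time $t_j$ give

$$\|x_j-x^\dagger\|\le\rho_j+2C_1B_0(t).$$

By (26), $\|x_k-x^\dagger\|\le C_1R(t)$ and $\rho_k\le6C_1\kappa(t)R(t)$. Lemma 3.3 finishes the proof. ∎

## 5. Sharpness and Discussions

We return to problem (4). A map $\mathcal R:\mathcal X\to\mathcal X$ satisfies an *oracle inequality* on $\mathcal N\subset\mathcal X$ with constant $C\ge1$ if

$$\|\mathcal R(Hx+\xi)-x\|\le C\,\mathcal O(x,\xi)\qquad\text{for all }x\in\mathcal X,\ \xi\in\mathcal N .$$

The map may depend on $A$ and $\mathcal N$, and it need not be continuous or computable.

We call $\mathcal N$ *closed under truncation* if $P_s\mathcal N\subset\mathcal N$ for all $s>0$. The class $N(K)$ has this property. Indeed, for $t\le s$ the vector $P_s\xi$ satisfies the inequality in (6) with constant $1$. For $t>s$, truncation leaves its right side unchanged and does not increase its left side.

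**Theorem 5.1** Let $A$ be bounded and injective.

(a) Let $\mathcal N$ be closed under truncation. Some map satisfies an oracle inequality on $\mathcal N$ if and only if $\mathcal N\subset N(K)$ for some $K$. Given $K$, one may take $C=66K$. Given $C$, one may take $K=1+4C\ln(2C)$.

(b) Suppose that $N(K_0)\ne\{0\}$ for some $K_0$. Then no single map satisfies an oracle inequality on every $N(K)$, even with constants depending on $K$.

**Proof.** (a) Suppose that $\mathcal N\subset N(K)$. Let $\mathcal R(b)$ be a weak cluster point, as $n\to\infty$, of the outputs of Algorithm 1 with $\kappa\equiv K$. Put $\mathcal R(b)=0$ if there is none. Inequality (7) and weak lower semicontinuity of the norm give $C=66K$.

Conversely, let $\mathcal R$ satisfy an oracle inequality with constant $C$, and let $\xi\in\mathcal N$. Since $\mathcal O(0,\xi)=0$, we have $\mathcal R(\xi)=0$. For $t>0$, the same data can be written as

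$$\xi=Hx+P_t\xi,\qquad x=H^{-1}(I-P_t)\xi,$$

and $P_t\xi\in\mathcal N$. Bounding $\mathcal O(x,P_t\xi)$ by the value at time $2t\ln(2C)$ gives

$$\|x\|\le C\Big(\frac{\|x\|}{2C}+2\ln(2C)\,t\|P_t\xi\|\Big).$$

Hence $V(t)\le\|x\|+t\|P_t\xi\|\le(1+4C\ln(2C))\,t\|P_t\xi\|$.

(b) Suppose that $\mathcal R$ is such a map, with constants $C(K)$. Take $0\ne\xi_0\in N(K_0)$, a number $s$ with $P_s\ne I$, and $x\ne0$ in the range of $I-P_s$. By (6), $\xi_1=P_s\xi_0$ is a nonzero element of $N(K_0)$.

For $c>0$ put $\xi=Hx+c\xi_1$. We indicate the noise vector in $V$ by a subscript. Orthogonality gives

$$K_0t\|P_t\xi\|\ge V_{c\xi_1}(t)\ge c\min(t,1/\|H\|)\,\|\xi_1\|,\qquad V_{Hx}(t)\le\min(t\|H\|,1)\,\|x\| .$$

Since $V_\xi\le V_{Hx}+V_{c\xi_1}$, the vector $\xi$ lies in some $N(K)$. Thus $\mathcal R(\xi)=0$, and so

$$\|x\|\le C(K_0)\,\mathcal O(x,c\xi_1).$$

The right side tends to zero as $c\to0$, which is a contradiction. ∎

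By part (a), the constant of Algorithm 1, run with the smallest admissible $K$, is optimal up to a logarithmic factor. By part (b), prior knowledge of a bound for $K$ cannot be dropped from (7).

No fixed tolerance in (3) gives an oracle inequality. Take $\xi=0$ and a run that does not terminate. Lemma 3.2 gives $x_k\to x^\dagger\ne0$. Test (3) then stops at a finite index with a positive error, although $\mathcal O(x^\dagger,0)=0$.

Our rule has two practical restrictions. First, it chooses the index after the run, so the run must be long enough to reach a good time $t$. Second, in finite dimension a nonzero $\xi$ violates (6) once $1/t$ falls below the smallest eigenvalue. In that setting one uses (15), which involves the noise condition only up to time $2t_n$.

## 6. Application on Image Restoration

Let $H$ have an orthonormal eigenbasis $(u_j)$ with summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Gaussian white noise of unknown level $\delta$ in the data corresponds to

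$$\xi=\delta\sum_j\sqrt{\lambda_j}\,\zeta_ju_j, \tag{28}$$

where the $\zeta_j$ are independent standard normal variables. For example, let $A$ blur periodic two-dimensional images, with Fourier multiplier of modulus comparable to $(1+|m|)^{-\sigma}$, where $\sigma>1$. Then $\lambda_j\asymp j^{-\sigma}$.

**Theorem 6.1** Let Assumption 1 and (28) hold, and suppose that $\lambda_{2j}\ge q\lambda_j$ for all $j$ and some $q>0$. Run Algorithm 1 with $\kappa\equiv K\ge\sqrt{1+4/q}$. Then, for $0<t\le n/\lambda_1$,

$$\big(\mathbb E\|x_{\hat k}-x^\dagger\|^2\big)^{1/2}\le66K\Big[B(t)+\big(\mathbb EV(t)^2\big)^{1/2}\Big]+\frac{C_q\,\delta}{\sqrt{\lambda_1}},$$

where $C_q$ depends only on $q$.

**Proof.** By (15), it suffices to bound $\mathbb ED_K^2$. For $s>0$, let $m$ be the number of eigenvalues larger than $1/s$. If $m=0$, then $V(s)=s\|P_s\xi\|$. Otherwise put

$$X_m=\sum_{j\le m}\zeta_j^2,\qquad X_m'=\sum_{m<j\le2m}\zeta_j^2 .$$

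Since $s>1/\lambda_m$,

$$\|H^{-1}(I-P_s)\xi\|^2\le\delta^2X_m/\lambda_m,\qquad s^2\|P_s\xi\|^2\ge q\delta^2X_m'/\lambda_m .$$

*Case 1: $X_m\le4X_m'$.* Then $V(s)\le Ks\|P_s\xi\|$.

*Case 2: $X_m>4X_m'$.* Then $V(s)-Ks\|P_s\xi\|\le\delta\sqrt{X_m/\lambda_m}$. This case has probability at most

$$\mathbb E\exp\big(\tfrac3{16}(X_m-4X_m')\big)=(4/5)^m .$$

Summing over $m$ and using the Cauchy–Schwarz inequality gives

$$\mathbb ED_K^2\le\delta^2\sum_{m\ge1}\frac{\sqrt{m(m+2)}}{\lambda_m}\Big(\frac45\Big)^{m/2}.$$

Since $\lambda_m\ge q^{1+\log_2m}\lambda_1$, the sum is at most $1/\lambda_1$ times a constant depending only on $q$. ∎

Now let $\lambda_j\asymp j^{-\sigma}$ with $\sigma>1$, and let $x^\dagger=H^\mu u$ with $\|u\|\le1$. Then $\mathbb EV(t)^2\asymp\delta^2t^{1+1/\sigma}$ for $t\ge1$. Put

$$t_\delta=\delta^{-2/(2\mu+1+1/\sigma)} .$$

For $n\ge\lambda_1t_\delta$, Theorem 6.1 gives the root mean square error

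$$O\big(\delta^{2\mu/(2\mu+1+1/\sigma)}\big)\qquad(\delta\to0). \tag{29}$$

This is the minimax order [5]. It holds for every $\mu>0$, and the selection uses neither $\delta$ nor $\mu$.

Theorem 4.1 also covers a camera with a nonlinear response. Suppose that the data are $\chi(Ax^\dagger)$ plus white noise, where $\chi$ acts pointwise and $a\le\chi'\le1$. If $\Psi'=\chi$, the objective

$$f(x)=\int\Psi(Ax)-\langle A^*y,x\rangle$$

satisfies Assumption 2, with $\xi$ given by (28).

**Corollary 6.1** Let Assumption 2 and (28) hold, with $\lambda_j\asymp j^{-\sigma}$ and $\sigma>1$. Let $x^\dagger=H^\mu u$ with $0<\mu\le\mu_0$. Run Algorithm 2 with an unbounded weight $\kappa$ and $n\ge4\lambda_1t_\delta$. For almost every sequence $(\zeta_j)$, the error as $\delta\to0$ is of the order (29) multiplied by $\kappa(t_\delta)$.

**Proof.** By the strong law of large numbers, the ratios $X_m/m$ almost surely lie between two positive random constants. The coefficients $t\lambda_j/(1+t\lambda_j)$ decrease in $j$, so summation by parts gives

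$$U(t)^2=\delta^2t\sum_j\frac{t\lambda_j}{1+t\lambda_j}\zeta_j^2\asymp\delta^2\min(t^2,t^{1+1/\sigma}).$$

Thus (19) holds with $\gamma=1/(2\sigma)$ and a finite random $K_0$ independent of $\delta$. For small $\delta$ we have $\kappa(t_\delta)\ge K_1$. Apply Theorem 4.1 at $t=t_\delta$, using $\|(I+tH)^{-\mu_0}x^\dagger\|\le t^{-\mu}\|u\|$. ∎

## 7. Conclusion

For least squares with exact line search, the Taylor vector of [1] determines the velocity of CG in a clock comparable to that of gradient flow. Under (6) with a known constant, this yields an oracle inequality for every solution without knowledge of the noise level. Among noise classes closed under truncation, CG achieves such an inequality whenever any method does.

The nonlinear result is more limited, since it needs rough noise and gives rates only for $\mu\le\mu_0$. The largest possible $\mu_0$ and the logarithmic gap in Theorem 5.1(a) remain open. We have not optimized the numerical constants or tested the algorithms experimentally.

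## References

[1] A. Alhawarat, S. Masmali, I. Masmali, M. Al-Baali, and S. Ismail. A modified conjugate gradient method with Taylor approximation: Applications in electric circuits and image restoration. *European Journal of Pure and Applied Mathematics*, 18(1):5639, 2025.

[2] A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics*, 24(4):181–182, 1984.

[3] F. Bauer. Some considerations concerning regularization and parameter choice algorithms. *Inverse Problems*, 23:837–858, 2007.

[4] F. Bauer and M. Reiß. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems*, 24:055009, 2008.

[5] L. Cavalier. Nonparametric statistical inverse problems. *Inverse Problems*, 24:034004, 2008.

[6] R. Fletcher and C. M. Reeves. Function minimization by conjugate gradients. *The Computer Journal*, 7(2):149–154, 1964.

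[7] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39(3):1608–1632, 2011.

[8] M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, 1995.

[9] M. Hanke and T. Raus. A general heuristic for choosing the regularization parameter in ill-posed problems. *SIAM Journal on Scientific Computing*, 17(4):956–972, 1996.

[10] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49(6):409–436, 1952.

[11] L. Hucker and M. Reiß. Early stopping for conjugate gradients in statistical inverse problems. *arXiv preprint arXiv:2406.15001*, 2024.

[12] L. Hucker, M. Reiß, and T. Stark. Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. *arXiv preprint*, 2025.

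[13] T. Jahn. Noise level free regularization of general linear inverse problems under unconstrained white noise. *SIAM/ASA Journal on Uncertainty Quantification*, 11(2), 2023.

[14] S. Kindermann. Convergence analysis of minimization-based noise level-free parameter choice rules for linear ill-posed problems. *Electronic Transactions on Numerical Analysis*, 38:233–257, 2011.

[15] S. Kindermann and A. Neubauer. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Problems and Imaging*, 2(2):291–299, 2008.

[16] A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Computational Mathematics and Mathematical Physics*, 26(2):7–16, 1986.

[17] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[18] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3:145–173, 1975.
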